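# Nearest Neighbours along a Random Ray: Gaussian Capacity Identifies the Benign Input Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest neighbour rule (NN) learns from few points when the label posterior is smooth and the input domain has small metric size, and it can fail badly otherwise. We rank the training points instead by a single random projection of their inverted chords, $\langle g,x_i-x\rangle/\|x_i-x\|^2$. The query and its $j$-th neighbour then become exactly exchangeable, for every $j$, every distribution and every dimension. This yields an error bound with no assumption on the distribution: for all $\sigma$ at once, the rule competes with the best unrestricted predictor that sees the input through Gaussian noise of level $\sigma$. On any domain it does so from $\exp(C+O(\sqrt C+1))$ points, where $C$ is the capacity of the Gaussian channel with inputs in the domain, and every learner needs $\exp(C-O(\sqrt C+1))$ points. The guarantee is stable under displacements and outliers. For Lipschitz posteriors in intrinsic dimension $m\ge3$, a single neighbour approaches the Cover–Hart limit at rate $N^{-2/m}$, whereas ordinary NN can be as slow as $N^{-1/m}$.

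**Keywords:** Nearest neighbours, Random projection, Sample complexity, Channel capacity

## 1. Introduction

On which input domains can a classifier be learned from a small sample, if no function class is prescribed? Kabán (2015) used random projections to give a sufficient condition. For a Lipschitz posterior, the sample complexity of NN is at most exponential in $\gamma^2(T)$, up to logarithms, where $\gamma(T)$ is the metric entropy integral of the set $T$ of normalised chords of the domain.

That paper asks whether the smoothness assumption can be weakened, and what happens under small departures from a benign domain. The second question is a serious one, since thickening a domain by any positive amount turns $T$ into the whole sphere. The paper also conjectures that learning from few points and learning from compressed data are governed by the same conditions.

We address these questions by letting a random projection decide which points count as neighbours. Our results hold in any separable Hilbert space.

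- The query is exchangeable with each of its neighbours (Theorem 7). In particular, the constant in Stone's lemma, which is exponential in the dimension for ordinary NN, becomes exactly one.
- The error is bounded by the loss that Gaussian input noise causes to the best predictor, plus a term governed by the information that survives the noise (Theorem 8). No smoothness, boundedness or dimension condition is needed, and the rule does not know the noise level.
- On every domain, the logarithm of the resulting sample complexity equals the Gaussian capacity of the domain to first order, and no learner does better (Theorem 9). Thus, for labels that tolerate noise, small capacity is both necessary and sufficient for a domain to be benign.

In the setting of Kabán (2015) the new ranking also improves the rate of convergence (Theorem 13). Section 3.4 shows that these bounds are false for the ordinary ranking.

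## 2. Preliminaries and Tools

The input space $\mathbb H$ is $\mathbb R^d$ or $\ell_2$. Logarithms are natural, and $\|\xi\|_2=(E\xi^2)^{1/2}$ for a real random variable $\xi$. The vector $g$ has independent standard normal coordinates and is independent of the data. In $\ell_2$, the series $\langle g,v\rangle=\sum_i g_iv_i$ converges almost surely for each $v$.

Fix $\sigma>0$ and let $P_x$ be the law of $x+\sigma g$. It has density $p(x,z)=\exp(\langle z,x\rangle/\sigma^2-\|x\|^2/2\sigma^2)$ with respect to $P_0$, so

$$\frac{p(x+v,\,x+\sigma g)}{p(x,\,x+\sigma g)}=\exp\Big(\frac{\langle g,v\rangle}{\sigma}-\frac{\|v\|^2}{2\sigma^2}\Big).\tag{1}$$

**Definition 1 (Information density and capacity)** *Let $X$ have law $\mu$ and let $Z=X+\sigma g$. The information density is the almost surely finite random variable*
$$\imath_\sigma=\log\frac{p(X,Z)}{\int p(x,Z)\,\mu(dx)},$$
*and $I_\sigma(X)=E\,\imath_\sigma$ is the mutual information. The capacity $C_\sigma(\mathcal X)$ of a nonempty set $\mathcal X\subseteq\mathbb H$ is the supremum of $I_\sigma(X)$ over finitely supported laws on $\mathcal X$.*

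**Definition 2 (Noise sensitivity)** *For measurable $\eta:\mathbb H\to[0,1]$, put $\Delta_\sigma=\min_\psi E(\eta(X)-\psi(Z))^2$, where $\psi$ ranges over all measurable functions.*

If $\Pi$ is an orthogonal projection of rank $k$ and $h$ is $L$-Lipschitz, the predictor $h(\Pi Z)$ shows that

$$\sqrt{\Delta_\sigma}\le\|\eta(X)-h(\Pi X)\|_2+L\sigma\sqrt k.\tag{2}$$

Lipschitz functions of finitely many coordinates are dense in $L^2(\mu)$. Hence $\Delta_\sigma\to0$ as $\sigma\to0$, for every $\mu$ and $\eta$.

**Theorem 3 [Rota (1962); Stein (1970), Chapter IV]** *For bounded continuous $F$ on $\mathbb R^n$, let $U_\theta F(g)=E_{\tilde g}F(\theta g+\sqrt{1-\theta^2}\,\tilde g)$, where $\tilde g$ is an independent copy of $g$. Then*
$$\Big\|\sup_{0\le\theta\le1}|U_\theta F(g)|\Big\|_2\le2\|F(g)\|_2.$$

The constant is that of Doob's inequality, carried over to the Ornstein–Uhlenbeck semigroup by Rota's dilation.

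**Theorem 4 (The Gaussian channel)** *Let $X$ be finitely supported.*

*(a) [Guo et al. (2005)] The function $\mathrm{mmse}(t)=E\|X-E[X\mid X+g/\sqrt t]\|^2$ is non-increasing, and $I_\sigma(X)=\frac12\int_0^{1/\sigma^2}\mathrm{mmse}(t)\,dt$. Consequently $\sigma^2I_\sigma(X)$ is non-decreasing in $\sigma$, and*
$$\mathrm{mmse}(\sigma^{-2})\le2\sigma^2I_\sigma(X)\le E\|X\|^2.$$

*(b) [Kemperman (1974)] If the law of $X$ maximises $I_\sigma$ among the laws on a finite set, then $E[\imath_\sigma\mid X]=I_\sigma(X)$ almost surely.*

*(c) [Feinstein (1954)] For all $t\in\mathbb R$ and $\delta\in(0,1)$, there are at least $e^t(\delta-\Pr(\imath_\sigma\le t))$ points $x_a$ in the support of $X$, and disjoint sets $G_a$, such that $P_{x_a}(G_a)\ge1-\delta$.*

We also use Gaussian concentration: if $F$ is $r$-Lipschitz, then $Ee^{F(g)-EF(g)}\le e^{r^2/2}$, and each tail of $F(g)-EF(g)$ at level $t$ is at most $e^{-t^2/2r^2}$. For this, and for the Gaussian Poincaré, Dudley and bounded differences inequalities, see Boucheron et al. (2013).

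## 3. Generalisation and sample complexity of ray nearest neighbours

Let $S=((X_i,Y_i))_{i=1}^N$ and the query $(X,Y)=(X_0,Y_0)$ be i.i.d. in $\mathbb H\times\{0,1\}$. Write $\eta(x)=\Pr(Y=1\mid X=x)$ and let $err^*$ be the Bayes error. The Cover–Hart limit is
$$err_\infty=2E[\eta(X)(1-\eta(X))]\le2\,err^*.$$
We bound the squared error of estimates $\hat\eta$. Thresholding at $1/2$ gives a classifier whose excess error is at most $2\|\hat\eta-\eta(X)\|_2$.

### 3.1. Nearest Neighbour

In $\mathbb R^d$ the error of NN tends to $err_\infty$, and $K$-NN is universally consistent (Cover & Hart, 1967; Stone, 1977). Stone's argument bounds the number of points that can share a neighbour by a constant exponential in $d$. Such shared neighbours, called hubs, occur in real data (Radovanović et al., 2010). In $\ell_2$, consistency fails (Preiss, 1979; Cérou & Guyader, 2006). Accordingly, the general finite sample bounds of Chaudhuri & Dasgupta (2014) need a differentiation condition in order to vanish.

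Low intrinsic dimension restores good rates (Kpotufe, 2011). Our starting point is the following result of this kind, stated with its distortion and confidence parameters fixed.

**Theorem 5 (Kabán (2015), Corollary 7 and Theorem 10)** *Let the domain lie in a ball of radius $\rho$, let $\eta$ be $L$-Lipschitz, and let $k$ be a sufficiently large multiple of $\gamma^2(T)+1$. The expected error of NN, in the data space or with high probability after a Gaussian projection to $\mathbb R^k$, is at most*
$$2\,err^*+O\big(\sqrt k\,(L\rho)^{k/(k+1)}N^{-1/(k+1)}\big).$$

Later work obtained minimax rates for compressive $K$-NN on manifolds (Reeve & Brown, 2017) and extended the use of projections to other learners (Kabán, 2019; Kabán & Reeve, 2024). Prototype rules are universally consistent in all separable metric spaces (Hanneke et al., 2021; Györfi & Weiss, 2021). Our aim is a finite sample guarantee whose exponent is correct on every domain.

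Our benchmark is prediction under Gaussian input noise. Chandrasekaran et al. (2024) use such a benchmark for concepts that depend on a low dimensional subspace. Here the competing predictor is unrestricted.

### 3.2. Ray Nearest Neighbour

**Definition 6 (Ray NN)** *Given a query $x_0$ and training inputs $x_1,\dots,x_N$, draw $g$ and independent uniform variables $u_0,\dots,u_N\in[0,1]$. Give $x_i\ne x_0$ the score*
$$s_i=\frac{\langle g,x_i-x_0\rangle}{\|x_i-x_0\|^2}.\tag{3}$$
*If $x_i=x_0$, put $s_i=+\infty$ when $u_i>u_0$, and $s_i=-\infty$ otherwise. Rank the points by decreasing score, breaking ties by increasing $u_i$. With $(X_{(j)},Y_{(j)})$ the example of rank $j$, output $\hat\eta_K=K^{-1}\sum_{j\le K}Y_{(j)}$.*

In $\mathbb R^d$, let a point travel along the ray $x_0+tg$. It is at least as close to $x_i\ne x_0$ as to $x_0$ exactly when $s_i\ge1/(2t)$. The training points are thus ranked by the time at which they overtake the query.

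If the $j$-th score $s_{(j)}$ is positive, we denote this time and the corresponding position by
$$\tau_j=\frac1{2s_{(j)}},\qquad W_j=X+\tau_jg.$$
Otherwise put $\tau_j=\infty$ and $W_j=0$. Note that $\tau_1\le\dots\le\tau_N$.

The scores cost $O(Nd)$ operations, as the distances do. Their law depends only on inner products, so the rule can also be run with a kernel. Expectations below include the randomness of the rule. Averaging $\hat\eta_K$ over several draws can only lower its squared error.

The first ray neighbour is the one across the face through which the ray leaves the Voronoi cell of the query. Polianskii & Pokorny (2019) cast such rays to compute weighted integrals over the cell boundary for classification. For $d=1$ it is the cyclic successor or predecessor, and successors underlie the correlation coefficient of Chatterjee (2021). To our knowledge, the guarantees below are new.

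### 3.3. Main Results

**Theorem 7 (Exchangeability)** *Let $1\le j\le N$.*

*(a) Fix any $x_0,\dots,x_N\in\mathbb H$. Let $w_{ab}$ be the probability that $b$ has rank $j$ when $a$ is the query and the other points form the training set. Then $w_{ab}=w_{ba}$. Hence every point is, in expectation, the $j$-th neighbour of exactly one point.*

*(b) For i.i.d. data, the law of $\big((X,Y),(X_{(j)},Y_{(j)}),\tau_j,W_j\big)$ is unchanged when its first two entries are swapped.*

Write $q_K(\sigma)=\Pr(\tau_K>\sigma)$.

**Theorem 8 (Generalisation without assumptions)** *For every distribution on $\mathbb H\times\{0,1\}$, every $K\le N$ and every $\sigma>0$,*
$$E(\hat\eta_K-\eta(X))^2\le\frac1{4K}+16\Delta_\sigma+q_K(\sigma),\tag{4}$$
$$0\le\Pr(Y_{(1)}\ne Y)-err_\infty\le16\Delta_\sigma+q_1(\sigma).\tag{5}$$
*Moreover, for every $t\in\mathbb R$,*
$$q_K(\sigma)\le\Pr(\imath_\sigma>t)+e^tK/N.\tag{6}$$

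The rule does not involve $\sigma$, so these bounds can be minimised over it. The next theorem determines when $q_K$ becomes small, and shows that no learner can succeed much earlier.

**Theorem 9 (Sample complexity)** *Let $\mathcal X\subseteq\mathbb H$ be a nonempty Borel set, let $\sigma>0$, and put $C=C_\sigma(\mathcal X)$.*

*(a) Let $\epsilon\in(0,1]$ and $\Pr(X\notin\mathcal X)\le\alpha$. Then $q_K(\sigma)\le\alpha+\epsilon$ provided that*
$$\sqrt{\log N}\ge\sqrt C+5\sqrt{\log(4K/\epsilon)}.$$

*(b) Let $\delta\in(0,1/2)$ and suppose that*
$$\sqrt{\log N}<\sqrt C-3/\sqrt\delta.$$
*Then for every learner, even one that knows $\mathcal X$, $\sigma$ and the input marginal, there is a distribution on $\mathcal X\times\{0,1\}$ with $err^*=0$ and $\Delta_\sigma\le\delta$ on which $E(\hat\eta-\eta(X))^2\ge1/8$.*

**Corollary 10** *Fix $\epsilon\in(0,1/8)$. Let $N^*$ be the least sample size at which some learner guarantees $E(\hat\eta-\eta(X))^2\le16\Delta_\sigma+\epsilon$ for all distributions on $\mathcal X\times\{0,1\}$. Then $N^*$ is finite if and only if $C_\sigma(\mathcal X)$ is finite, and in that case*
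$$\Big|\sqrt{\log N^*}-\sqrt{C_\sigma(\mathcal X)}\Big|\le c(\epsilon),$$
*where $c(\epsilon)$ depends on $\epsilon$ alone. Ray NN with $K=\lceil1/(2\epsilon)\rceil$ attains the upper bound for all $\mathcal X$ and $\sigma$ simultaneously.*

**Proof** [of Theorem 7]. (a) Write $\omega=(g,u)$. When $a$ is the query, let $s_{ab}(\omega)$ be the score of $b$, and let $B_{ab}(\omega)$ be the set of indices ranked before $b$.

Fix $a\ne b$ and put $v=x_b-x_a$. If $v\neq0$, let $s=s_{ab}(\omega)$ and $g'=g-2sv$, which is the reflection of $g$ in $v^\perp$. If $v=0$, let $g'=g$. In both cases $\omega'=(g',1-u)$ has the law of $\omega$. We claim that almost surely
$$s_{ba}(\omega')=s_{ab}(\omega),\qquad B_{ba}(\omega')=B_{ab}(\omega).\tag{7}$$

Suppose first that $v\ne0$. Then $\langle g',-v\rangle=s\|v\|^2$, which gives the first equality. Expanding the square shows that, for each index $c$,
$$\langle g',x_c-x_b\rangle-s\|x_c-x_b\|^2=\langle g,x_c-x_a\rangle-s\|x_c-x_a\|^2.$$
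So a point $x_c\notin\{x_a,x_b\}$ has score above $s$ in one ranking exactly when it does in the other. Distinct locations almost surely have distinct scores, because $w\mapsto w/\|w\|^2$ is injective. A further copy $c$ of $x_a$ belongs to either set in (7) exactly when $u_c>u_a$. A further copy of $x_b$ belongs to either set exactly when $u_c<u_b$.

Suppose next that $v=0$. Let $J$ be the set of copies of $x_a$ whose $u_c$ lies strictly between $u_a$ and $u_b$. If $u_b>u_a$, both scores are $+\infty$ and both sets equal $J$. Otherwise both scores are $-\infty$, and both sets are the complement of $J\cup\{a,b\}$.

This proves (7), and hence $w_{ab}=w_{ba}$. The rows of $(w_{ab})$ sum to one, so its columns do too.

(b) When the common score in (7) is positive, the corresponding time $\tau$ satisfies $x_a+\tau g=x_b+\tau g'$. Fix $b\ge1$ and take $a=0$. Replace $\omega$ by $\omega'$, and then interchange the indices $0$ and $b$, both in the data and in $u$.

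This transformation preserves the joint law of the data and $\omega$. By (7) it preserves the event that $b$ has rank $j$. On that event it swaps the query with its $j$-th neighbour and leaves $\tau_j$ and $W_j$ unchanged. Summing over $b$ completes the proof. ■

**Proof** [of Theorem 8]. We compare both $\eta(X)$ and $\eta(X_{(j)})$ with a prediction made at $W_j$.

Let $\psi(Z)$ be the conditional expectation of $\eta(X)$ given the first $n$ coordinates of $Z$, with $n=d$ if $\mathbb H=\mathbb R^d$. As a ratio of Gaussian convolutions, $\psi$ is continuous with values in $[0,1]$. For $0\le t\le\sigma$ define
$$\psi_t(w)=E_{\tilde g}\,\psi\big(w+\sqrt{\sigma^2-t^2}\,\tilde g\big),\qquad F_x(g)=\eta(x)-\psi(x+\sigma g).$$
Then $\eta(x)-\psi_t(x+tg)=U_{t/\sigma}F_x(g)$.

The time $\tau_j$ depends on $g$, but on the event $\mathcal A=\{\tau_j\le\sigma\}$ we may bound by the supremum over $t\le\sigma$. Theorem 3, applied conditionally on $X$, gives
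$$\big\|(\eta(X)-\psi_{\tau_j}(W_j))\mathbf 1_{\mathcal A}\big\|_2\le2\|\eta(X)-\psi(Z)\|_2.$$
By Theorem 7(b), the left side is unchanged if $\eta(X)$ is replaced by $\eta(X_{(j)})$. The triangle inequality therefore yields
$$\big\|(\eta(X)-\eta(X_{(j)}))\mathbf 1_{\mathcal A}\big\|_2\le4\|\eta(X)-\psi(Z)\|_2.$$
The right side is $4\sqrt{\Delta_\sigma}$ in $\mathbb R^d$. In $\ell_2$ it tends to this value as $n\to\infty$, by martingale convergence. Hence
$$E(\eta(X)-\eta(X_{(j)}))^2\le16\Delta_\sigma+q_j(\sigma).\tag{8}$$

Given the inputs and $\omega$, the labels are independent with variance at most $1/4$. By Jensen's inequality,
$$E(\hat\eta_K-\eta(X))^2\le\frac1{4K}+\frac1K\sum_{j\le K}E(\eta(X)-\eta(X_{(j)}))^2.\tag{9}$$
Since $q_j\le q_K$, this proves (4). Because $X_{(1)}$ has the law of $X$, we also have
$$\begin{aligned}\Pr(Y_{(1)}\ne Y)&=E\big[\eta(X)+\eta(X_{(1)})-2\eta(X)\eta(X_{(1)})\big]\\&=err_\infty+E(\eta(X)-\eta(X_{(1)}))^2,\end{aligned}\tag{10}$$
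which proves (5).

For (6), let $\Lambda(z)$ be the set of the $K$ indices $a\in\{0,\dots,N\}$ with the largest $p(X_a,z)$, ties going to the larger $u_a$. By (1), a training point outranks the query at $z=X_0+\sigma g$ exactly when its score exceeds $1/(2\sigma)$, up to a null event. Thus
$$\{\tau_K>\sigma\}=\{0\in\Lambda(X_0+\sigma g)\}\quad\text{almost surely}.\tag{11}$$
This is the event that a list decoder succeeds, and we use the usual change of measure from coding converses (Verdú & Han, 1994). The joint law of $(X_0,\dots,X_N,u,Z)$ has density $e^{\imath_\sigma}$ with respect to the law that has the same marginal for $Z$ but makes it independent of the rest. Under the latter law, $0\in\Lambda(Z)$ has probability $K/(N+1)$, by symmetry. Hence $\Pr(\tau_K>\sigma,\ \imath_\sigma\le t)\le e^tK/(N+1)$. ■

**Proof** [of Theorem 9]. Rescale so that $\sigma=1$.

(a) We show that if list decoding often succeeds, then part of the sample carries more information than the capacity allows. The use of concentration for such strong converses goes back to Ahlswede et al. (1976).

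Put $n=N+1$ and $\ell=\log(4K/\epsilon)>1$. Condition on the inputs $x_0,\dots,x_N$, and let $\mathcal E_a=\{a\in\Lambda(x_a+g)\}$. By (11) and symmetry, $q_K$ is the expectation over the inputs of $n^{-1}\sum_a\Pr(\mathcal E_a)$. The indices with $x_a\notin\mathcal X$ contribute at most $\alpha$. It suffices to derive a contradiction from
$$\sum_{a:\,x_a\in\mathcal X}\Pr(\mathcal E_a)>\epsilon n.\tag{12}$$

Put $\lambda=2K/\epsilon$ and
$$V_a=\sum_{b=0}^N\exp\big(\langle g,x_b-x_a\rangle-\|x_b-x_a\|^2/2\big).$$
By (1), $V_a=\sum_bp(x_b,z)/p(x_a,z)$ at $z=x_a+g$. Therefore
$$\sum_a\Pr(\mathcal E_a,\,V_a>\lambda)=E_u\int\sum_{a\in\Lambda(z)}p(x_a,z)\,\mathbf 1\Big\{\lambda p(x_a,z)<\sum_bp(x_b,z)\Big\}\,dP_0(z)\le\frac{Kn}\lambda=\frac{\epsilon n}2.$$
Together with (12), this shows that the set
$$A=\{a:\ x_a\in\mathcal X,\ \Pr(V_a\le\lambda)\ge\epsilon/4\}$$
has more than $\epsilon n/4$ elements.

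Fix $a\in A$ and let $r=\sqrt{8\log n}$. Split $V_a=V'+V''$, where $V'$ collects the terms with $\|x_b-x_a\|\le r$. Then $V'\ge1$, and $\log V'$ is an $r$-Lipschitz function of $g$. Since $\Pr(V'\le\lambda)\ge\epsilon/4$, concentration gives
$$E\log V'\le\log\lambda+r\sqrt{2\log(4/\epsilon)}\le\ell+4\sqrt{\ell\log n}.$$
For the remaining terms, $\log(1+t)\le\sqrt t$ and the subadditivity of the square root give
$$E\log(1+V'')\le\sum_{b:\,\|x_b-x_a\|>r}e^{-\|x_b-x_a\|^2/8}\le1.$$
As $V_a\le V'(1+V'')$, we obtain $E\log V_a\le2\ell+4\sqrt{\ell\log n}$.

Now let $X'=x_a$ with $a$ uniform on $A$. Given $a$, its information density is at least $\log|A|-\log V_a$. Hence
$$C\ge I_1(X')\ge\log n-3\ell-4\sqrt{\ell\log n}.$$
Solving the quadratic inequality gives $\sqrt{\log n}\le2\sqrt\ell+\sqrt{C+7\ell}<\sqrt C+5\sqrt\ell$, a contradiction.

(b) We build the hard instance from a channel code, as Goldfeld et al. (2018) did for entropy estimation. Choose a finite subset of $\mathcal X$ whose capacity $C'$ satisfies $\sqrt{C'}\ge\sqrt{\log N}+3/\sqrt\delta$, and let $X$ attain this capacity.

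For fixed $X=x$, the gradient of $\imath_1$ in $g$ is $x-E[X\mid Z=x+g]$, by (1). Theorem 4(b), the Poincaré inequality and Theorem 4(a) give, in turn,
$$\mathrm{Var}(\imath_1)=E\,\mathrm{Var}(\imath_1\mid X)\le\mathrm{mmse}(1)\le2C'.$$
Put $t=C'-2\sqrt{C'/\delta}$. Chebyshev's inequality gives $\Pr(\imath_1\le t)\le\delta/2$, and
$$t=(\sqrt{C'}-\delta^{-1/2})^2-1/\delta\ge\log N+3/\delta.$$
Theorem 4(c) now provides at least $\delta e^t/2\ge2N$ points $x_a$ with decoding sets $G_a$. The points are distinct because $\delta<1/2$.

Take the uniform marginal on $2N$ of these points, with any deterministic labelling. The predictor that returns the label of $x_a$ on $G_a$ shows that $\Delta_1\le\delta$. Choose the labels by independent fair coin tosses. The query is absent from the training set with probability at least $1/2$, and then any estimate has expected squared error at least $1/4$. So some labelling forces error at least $1/8$. ■

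**Proof** [of Corollary 10]. For the upper bound, combine (4) with Theorem 9(a), used with $\epsilon/2$ and $\alpha=0$. For the lower bound, use Theorem 9(b) with $\delta$ so small that $16\delta+\epsilon<1/8$. ■

#### 3.3.1. Small departures from a benign domain

Unlike the chord set, capacity changes gradually when the domain is thickened.

**Corollary 11** *Suppose that $\Pr(\mathrm{dist}(X,\mathcal X)>r)\le\alpha$, that $\epsilon\in(0,1]$, and that*
$$\sqrt{\log N}\ge\sqrt{C_\sigma(\mathcal X)}+\frac r{\sqrt2\,\sigma}+5\sqrt{\log(4K/\epsilon)}.$$
*Then $E(\hat\eta_K-\eta(X))^2\le\frac1{4K}+16\Delta_\sigma+\alpha+\epsilon$.*

**Proof.** Let $\mathcal X^r=\{x:\mathrm{dist}(x,\mathcal X)\le r\}$. By (4) and Theorem 9(a), it suffices to show that
$$\sqrt{C_\sigma(\mathcal X^r)}\le\sqrt{C_\sigma(\mathcal X)}+r/(\sqrt2\,\sigma).\tag{13}$$
Let $V$ be finitely supported in $\mathcal X^r$, and let $r'>r$. Write $V=V'+V''$, where $V'\in\mathcal X$ is a function of $V$ and $\|V''\|\le r'$.

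For $\theta\in(0,1)$, add independent Gaussian noises of variances $(1-\theta)\sigma^2$ and $\theta\sigma^2$ to $V'$ and $V''$. The two outputs are conditionally independent given $V$, and their sum is $V$ plus noise of variance $\sigma^2$. By data processing and Theorem 4(a),
$$I_\sigma(V)\le I_{\sigma\sqrt{1-\theta}}(V')+I_{\sigma\sqrt\theta}(V'')\le\frac{C_\sigma(\mathcal X)}{1-\theta}+\frac{r'^2}{2\theta\sigma^2}.$$
Taking the infimum over $\theta$ and letting $r'\downarrow r$ gives (13). ■

#### 3.3.2. Bounds with high probability

Let $\mathcal R(S)=E[(\hat\eta_K-\eta(X))^2\mid S]$.

**Proposition 12** *For every distribution, every $K\le N$ and every $t>0$,*
$$\Pr\big(\mathcal R(S)>E\mathcal R(S)+5t\big)\le e^{-Nt^4/32}.$$
*If $K\to\infty$ and $K/N\to0$, then $\mathcal R(S)\to0$ almost surely. Also $\Pr(Y_{(1)}\ne Y)\to err_\infty$.*

Thus the theorems of Stone and of Cover and Hart hold for ray NN in $\ell_2$, for all distributions.

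**Proof.** Add $M=\lfloor tN\rfloor$ independent ghost examples to $S$. Given $S$, let $\tilde{\mathcal R}(S)$ be the expected squared error with the enlarged training set. Let $G(S)$ be the expected fraction of ghosts among the first $K$ neighbours. Then $|\mathcal R-\tilde{\mathcal R}|\le2G$ and $EG=M/(N+M)\le t$. So $\Phi=\tilde{\mathcal R}+2G$ satisfies $\mathcal R\le\Phi$ and $E\Phi\le E\mathcal R+4t$.

A fixed point is among the first $K$ neighbours with probability at most $K/(M+1)$. To see this, delete the rest of $S$, which can only improve its rank. Then apply Theorem 7(a) to this point and the $M+1$ i.i.d. points formed by the query and the ghosts.

Replacing one example of $S$ therefore changes the set of neighbours with probability at most $2K/(M+1)$, and then in only one element. This changes $\Phi$ by at most $8/(M+1)\le8/(tN)$. The bounded differences inequality gives the first claim.

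In (4)–(6), let $N\to\infty$, then $t\to\infty$, and then $\sigma\to0$. This gives both limits in expectation, and the Borel–Cantelli lemma gives the almost sure one. ■

#### 3.3.3. Lipschitz posteriors and intrinsic dimension

Say that $\mathcal X$ has *dimension $m$ with constant $\kappa$* if, for all $x\in\mathcal X$ and $0<r\le R$, every $r$-separated subset of $\mathcal X\cap B(x,R)$ has at most $(\kappa R/r)^m$ points.

**Theorem 13** *Let $X$ take values in a set $\mathcal X$ of diameter at most $D$ and dimension $m\ge3$ with constant $\kappa$. Let $f$ be any $L$-Lipschitz function, and put $\beta=\|\eta(X)-f(X)\|_2$. Then, with $c$ depending only on $\kappa$,*
$$\Pr(Y_{(1)}\ne Y)\le err_\infty+8\beta^2+cL^2D^2N^{-2/m},$$
$$E(\hat\eta_K-\eta(X))^2\le\frac1{4K}+8\beta^2+cL^2D^2(K/N)^{2/m}.$$

For $\beta=0$, the second bound gives the usual minimax rate $N^{-2/(m+2)}$.

In the setting of Theorem 5, the theorem of Klartag & Mendelson (2005) embeds the domain in $\mathbb R^k$ with bounded distortion. The domain and its image then both have dimension $k$ with an absolute constant. So the first bound replaces $N^{-1/(k+1)}$ by $N^{-2/k}$, in the data space and after compression alike.

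**Proof.** Let $v=X_{(j)}-X$. Theorem 7(b) gives
$$\|\eta(X)-\eta(X_{(j)})\|_2\le2\beta+L(E\|v\|^2)^{1/2}.$$
By (9) and (10), it suffices to prove $E\|v\|^2\le cD^2(j/N)^{2/m}$. All constants below depend only on $\kappa$. By Dudley's inequality, the expected maximum of $\langle g,x'-x\rangle$ over any finite subset of $\mathcal X\cap B(x,R)$ is at most $c_0R\sqrt m$.

*The time.* Condition on the inputs and use (11) with list size $j$. Then
$$\sum_a\Pr\big(a\in\Lambda(x_a+\sigma g)\big)\le j\int\max_ap(x_a,z)\,dP_0(z).$$
Suppose that $r=\sigma\sqrt m\le D$, and cover $\mathcal X$ by at most $(\kappa D/r)^m$ balls of radius $r$ centred in $\mathcal X$. By (1) and concentration, the sample points in a ball with centre $x$ contribute to the integral at most
$$E\exp\big(\max_a\langle g,x_a-x\rangle/\sigma\big)\le e^{(c_0+1/2)m}.$$
Hence
$$q_j(\sigma)\le\frac jN\Big(\frac{c_1D}{\sigma\sqrt m}\Big)^m\qquad\text{whenever }\sigma\sqrt m\le D.\tag{14}$$

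*The distance.* If $\tau_j\le\sigma$, then $\langle g,v\rangle\ge\|v\|^2/(2\sigma)$. Let $R\ge8c_0\sigma\sqrt m$. Given the inputs, the maximum of $\langle g,X_a-X\rangle$ over the points in $B(X,2R)$ is $2R$-Lipschitz in $g$ and has mean at most $R^2/(4\sigma)$. Therefore
$$\Pr(R<\|v\|\le2R,\ \tau_j\le\sigma)\le e^{-R^2/(128\sigma^2)}.$$
Summing over dyadic $R$ gives
$$E[\|v\|^8\mathbf 1\{\tau_j\le\sigma\}]\le(c_2\sigma\sqrt m)^8.\tag{15}$$

*Combining them.* Put $h=c_1D(j/N)^{1/m}$. If $h>D$ there is nothing to prove. Otherwise let $\sigma_l=2^lh/\sqrt m$, and let $J$ be the largest integer with $2^Jh\le D$. By (14), $q_j(\sigma_l)\le2^{-3l}$ for $0\le l\le J$.

Split according to the interval $(\sigma_l,\sigma_{l+1}]$ that contains $\tau_j$. Hölder's inequality and (15) give
$$E\|v\|^2\le c_2^2h^2+\sum_{l=0}^{J-1}c_2^2\,4^{l+1}h^2\,2^{-9l/4}+D^22^{-3J}\le c_3h^2.\qquad■$$

### 3.4. Comparison with ordinary Nearest Neighbour

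Could a better analysis give the same guarantees for the ranking by distance? It could not. The first example below is of the kind studied by Hall et al. (2005).

**Proposition 14** *(a) For every $N$ there is a distribution on the unit ball of some $\mathbb R^d$, with $\Delta_\sigma\le4\sigma^2$ for all $\sigma$, on which ordinary $K$-NN has squared error at least $1/10$ for every $K\le N$.*

*(b) For every $d$ and all sufficiently large $N$, there is a distribution on $[0,1]^d$ with a $1$-Lipschitz posterior on which ordinary NN has expected error at least $2\,err^*+N^{-1/d}/300$.*

The unit ball has capacity at most $1/(2\sigma^2)$ by Theorem 4(a). So part (a) rules out any guarantee for ordinary $K$-NN like that of Corollary 10, whatever the constants.

**Proof.** (a) Let $Y$ be a fair bit. If $Y=1$, put $X=0$. If $Y=0$, put $X=(e_0+\sqrt3\,e_J)/2$, where the $e_i$ are orthonormal and $J$ is uniform on $\{1,\dots,20N\}$. On the support $\eta(x)=1-2\langle e_0,x\rangle$, so (2) gives $\Delta_\sigma\le4\sigma^2$.

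Distinct points of class 0 are at distance $\sqrt{3/2}$ from each other and at distance $1$ from the origin. A query of class 0 occurs in $S$ with probability at most $1/20$. When it does not, all $N_1$ training points of class 1 are ranked first, so the estimate is at least $N_1/N$. The squared error is thus at least $\frac12\big(E(N_1/N)^2-\frac1{20}\big)\ge\frac1{10}$.

(b) Let $n=\lfloor N/10\rfloor$ and $h=N^{-1/d}/8$. Place $a_1,\dots,a_n$ on a grid of spacing $4h$ and put $b_i=a_i+he_1$, keeping all points in the cube. Give each $a_i$ mass $1/(10n)$ and each $b_i$ mass $9/(10n)$. Let $\eta(x)=\min\{h,\min_i\|x-a_i\|\}$, so that $err^*=E\eta(X)$.

Let $X'$ be the ordinary nearest neighbour. A query at $a_i$ has $X'=b_i$ if $a_i$ is unseen and $b_i$ is seen. A query at $b_i$ has $X'=b_i$ unless $b_i$ is unseen. Hence, for large $N$,
$$E\eta(X')-E\eta(X)\ge h\big(\tfrac1{10}(e^{-1}-e^{-10})-e^{-9}-o(1)\big)\ge h/30.$$
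The error $E[\eta(X)+\eta(X')-2\eta(X)\eta(X')]$ is therefore at least $2\,err^*+h/30-2h^2$, which gives the claim. ■

**Discussion.** Both failures have the same cause: the ordinary neighbour does not have the law of the query. In (a) it is drawn to a hub, and in (b) it drifts towards the heavier points. Theorem 7 excludes both effects, which is why the excess error in (10) has no linear term.

Corollary 10 gives an exact form to the link between learning and compression conjectured by Kabán (2015), provided that compression is measured in information rather than in coordinates. The noisy input retains at most $C_\sigma(\mathcal X)$ nats, and learning the labels that survive this loss takes $\exp((1+o(1))C_\sigma(\mathcal X))$ examples as the capacity grows. This optimality concerns the exponent, in the worst case over distributions on a given domain. We do not claim that ray NN beats ordinary NN on every distribution, nor that the constant 16 is sharp.

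## 4. Illustration

We evaluate the bounds on three geometries. Let $H(r)$ be the logarithm of the number of balls of radius $r$ needed to cover $\mathcal X$. The capacity of a finite set is at most the logarithm of its size, so (13) gives
$$\sqrt{C_\sigma(\mathcal X)}\le\sqrt{H(r)}+r/(\sqrt2\,\sigma).\tag{16}$$
For metric characterisations of capacity, and of the integral used to prove (14), see Mourtada (2023).

**Small metric size.** Let $\eta$ be $L$-Lipschitz. Let $X'$ be a centre of the cover within $r$ of $X$, and let $\hat X$ be the centre that maximises $p(\cdot,Z)$. By (1),
$$\|\hat X-X\|^2\le r^2+2\sigma\langle g,\hat X-X'\rangle.$$
Hence $\|\hat X-X\|\le r+2\sigma\xi$, where $\xi$ is the maximum of zero and at most $e^{H(r)}$ standard normal variables, so that $E\xi^2\le2H(r)+2$. With $\sigma=r/\sqrt{2H(r)+2}$ we get $\Delta_\sigma\le9L^2r^2$ and $C_\sigma\le4H(r)+4$. So Theorem 9 contains the classical sufficiency of small metric entropy.

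**Nearly sparse inputs.** Let $\mathcal X$ consist of the unit vectors spanned by $k$ elements of a dictionary of size $P$. For $\sigma\le1$, (16) gives $\sqrt{C_\sigma}\le\sqrt{k\log(3P/\sigma)}+1$. If the inputs are only within $r$ of this set, $\gamma^2(T)$ jumps to order $d$. In Corollary 11, the required $\sqrt{\log N}$ grows by just $r/(\sqrt2\,\sigma)$.

**Inputs that fill the ball.** Let $\|X\|\le1$. Suppose that $\|\eta(X)-h(\Pi X)\|_2\le\beta$ for some $L$-Lipschitz $h$ and some unknown orthogonal projection $\Pi$ of rank $k$. For $N\ge2$, take $\sigma^2=2/\log N$ in (2), (4) and Theorem 9(a). This gives
$$E(\hat\eta_K-\eta(X))^2\le32\beta^2+\frac{64L^2k}{\log N}+\frac1{4K}+\frac{4K}{N^{1/100}}.$$
The rate is slow, but it is independent of the dimension. By Proposition 14(a), ordinary $K$-NN has no dimension-free rate here, even for $k=1$ and $\beta=0$.

## 5. Conclusions

One random projection of the inverted chords makes a query exchangeable with its neighbours. The resulting rule has a finite sample guarantee for every distribution, and it attains the optimal sample complexity exponent for noise-tolerant labels on every domain. That exponent is the Gaussian capacity of the domain, which is stable under small departures.

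Two questions remain open. We do not know the best constant in Theorem 8. We also do not know whether the averages $K^{-1}\sum_{j\le K}f(X_{(j)})$ obey a dimension-free maximal inequality in $K$, which would help in choosing $K$ separately for each query.
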